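# Distributional Individual Fairness in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individually fair clustering gives every point a distribution over $k$ centers, so that similar points receive distributions that are close in an $f$-divergence. Anderson, Bera, Das and Liu approximate this problem by solving a large convex program, and they ask for scalable algorithms for specific divergences. We answer this for all the standard divergences at once, including total variation, KL, $\chi^2$, Hellinger and Jensen–Shannon. With $m$ points and similar pairs, we solve the program in time $m\cdot\mathrm{poly}(k,1/\varepsilon,\log m)$, losing a factor $1+\varepsilon$ in the cost and in each fairness constraint. For total variation the time is $k\,m^{1+o(1)}\varepsilon^{-5}$, which is almost linear in the size of the program. The costs may be arbitrary and nonnegative, so the result also covers the total-variation fairness LP of Dwork et al.

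We also show that the slack in fairness is necessary. For three centers and weighted points, any exactly fair approximation is as hard as general linear programming.

## 1 Introduction

Individual fairness, introduced by Dwork et al. [12], asks that similar people face similar distributions over outcomes. It comes with an optimization principle: among all fair randomized rules, choose the cheapest. The resulting convex program has a probability vector for each person and a constraint for each similar pair.

Anderson, Bera, Das and Liu [2] brought this principle to clustering and extended it to $f$-divergences. They choose centers with an ordinary clustering algorithm and then solve the program for those centers. The second step is the bottleneck, and they report about nine hours for 4,000 points and four centers. Their paper closes by asking for scalable algorithms for particular divergences.

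**The difficulty.** A useful guarantee has to be multiplicative. Two nearly identical people have a tiny fairness threshold, which an additive error would overwhelm. Likewise, a tiny probability of reaching a distant center can dominate the cost. Direct applications of first-order methods therefore need a number of iterations that is polynomial in the range of the thresholds and costs. KL and $\chi^2$ add a further obstacle, because they are singular where probabilities vanish.

### 1.1 Our Contribution

- **Near-linear time for the standard divergences.** We solve the assignment program to relative error $\varepsilon$ in time $m\cdot\mathrm{poly}(k,1/\varepsilon,\log m)$ (Theorem 4). We need only a doubling condition on $f$.
- **Linear dependence on $k$ for total variation.** For this divergence, which is the one used in the experiments of [2], $\tilde O(k\varepsilon^{-5})$ minimum-cost flow computations suffice.
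- **Combined fairness.** The algorithm also accommodates group fairness constraints, up to a small additive error (Theorem 11).
- **A barrier for exact fairness.** An almost-linear-time, exactly fair algorithm for weighted points would solve general linear programs in almost-linear time. This holds for $k=3$ and for any polynomial approximation ratio (Theorem 12).

We first reduce the problem to a sequence of problems about a single center. The main idea concerns these subproblems. They are convex and also *submodular*, which lets us approach a near-optimal solution from above in logarithmically many rounds. In each round every probability changes by at most a constant factor. On that scale the singularities of the divergence disappear, and the round reduces to undirected transshipment.

### 1.2 Related Work

Group-fair clustering was introduced by Chierichetti et al. [9] and generalized in [4, 5]. It has scalable algorithms, such as that of Backurs et al. [3]. These treat nearby members of a group as interchangeable, which an arbitrary similarity measure does not permit. Brubach et al. [7] bound the probability that similar points are separated, again by solving a linear program. Petersen et al. [18] obtain a scalable post-processing method by replacing the pairwise constraints with an averaged penalty. We know of no earlier near-linear-time algorithm with a multiplicative guarantee on the cost and on every pair.

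Our reduction to one center is a price-directed decomposition in the style of Plotkin, Shmoys and Tardos [19] and Grigoriadis and Khachiyan [14]. Its analysis resembles that of stochastic resource allocation [10]. The lattice argument comes from Topkis's comparative statics [21], and monotone descent with additive steps is familiar from discrete convex minimization [16]. Theorem 12 is modeled on the corresponding results for two-commodity flow [15, 11].

## 2 Problem Definitions and Preliminaries

**Definition 1 ($f$-divergence).** Let $f$ be convex with $f(1)=0$. Put $\varphi(a,b)=b\,f(a/b)$, extended to $a=0$ or $b=0$ by limits, with $\varphi(0,0)=0$. Then $D_f(\mu\|\nu)=\sum_c\varphi(\mu_c,\nu_c)$.

Subtracting a multiple of $t-1$ from $f$ does not change $D_f$, so we assume $f\ge0$. The function $\varphi$ is nonnegative, convex and positively homogeneous, and hence subadditive.

**Definition 2 (regularity).** The function $f$ is *regular* if $f(t)>0$ for $t\ne1$ and there is a constant $A$ such that
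$$f(e^{\theta'})\le A\,f(e^{\theta})\qquad\text{whenever }|\theta'-\theta|\le\min\{2|\theta|,1\}.$$

Examples are total variation ($|t-1|/2$), KL ($t\ln t-t+1$), reverse KL, $\chi^2$, squared Hellinger, Jensen–Shannon and every fixed $\alpha$-divergence. We fix a regular $f$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and the exponents in $\mathrm{poly}$, may depend on it.

Let $V$ be a set of $n$ individuals and $E$ a set of ordered pairs $e=(u,v)$ with thresholds $\mathcal F_e>0$. Individuals with threshold zero can be merged beforehand. Write $m=n+|E|$. Distributions $(\mu_j)_{j\in V}$ are *$\alpha$-fair* if $D_f(\mu_u\|\mu_v)\le\alpha\mathcal F_e$ for all $e\in E$, and *fair* if they are $1$-fair.

**Definition 3 (the problems [2]).** In FAIR-ASSGN we are given costs $a_{jc}\ge0$ for $j\in V$ and $c\in[k]$. We seek fair distributions on $[k]$ that minimize $\sum_{j,c}a_{jc}\mu_{jc}$.

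In INDIVIDUALLY FAIR $(k,p,f,\mathcal F)$-CLUSTERING, $V$ lies in a metric space. We choose at most $k$ centers $\mathcal C\subseteq V$ and fair distributions on them, minimizing $\mathcal L_p=\big(\sum_j\mathbb E_{c\sim\mu_j}d(j,c)^p\big)^{1/p}$.

As is usual for flow algorithms, we assume that $k$, $1/\varepsilon$, the costs and the numbers $1/\mathcal F_e$ are at most $n^{O(1)}$. Arithmetic, $\exp$, $\ln$, and the evaluation of $f$ or of a subgradient of $f$ take unit time. We use two published results.

**Fact A (transshipment [20]).** Take a connected undirected graph with $m$ edges and lengths $\lambda_e>0$ of polynomial ratio, and a vector $b$ with zero sum. In time $\tilde O(m\gamma^{-2})$ one can maximize $\langle b,h\rangle$ within a factor $1+\gamma$, subject to $|h_u-h_v|\le\lambda_e$ on every edge.

**Fact B (minimum-cost flow [8, 6]).** With $m$ arcs and polynomially bounded integer data, an optimal flow and optimal dual potentials can be found in time $m^{1+o(1)}$, with high probability.

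## 3 Algorithm for Individually Fair Clustering

Our main result is the following.

**Theorem 4.** Fix a regular $f$ and a constant $\beta$. With high probability, one can compute a $(1+\varepsilon)$-fair solution of FAIR-ASSGN of cost at most $(1+\varepsilon)\mathrm{OPT}+n^{-\beta}$, in time $m\cdot\mathrm{poly}(k,1/\varepsilon,\log n)$. For total variation the time is $k\,m^{1+o(1)}\varepsilon^{-5}$.

**Corollary 5.** Fix $p\ge1$. Suppose that $V$ has more than $k$ distinct locations and that nonzero distances lie in $[1,n^{O(1)}]$. Given centers that are $\rho$-approximate for unconstrained clustering, one can compute in the same time a $(1+\varepsilon)$-fair clustering whose cost is at most $(1+\varepsilon)(\rho+2)$ times the fair optimum.

*Proof.* As in [4, 2], merge each optimal center $c^\star$ into its nearest given center $c$. This preserves fairness, because $\varphi$ is subadditive. Also $d(j,c)\le2d(j,c^\star)+d(j,\mathcal C)$, so Minkowski's inequality gives the factor $\rho+2$. Apply Theorem 4 with $a_{jc}=d(j,c)^p$. Here $\mathrm{OPT}\ge1$, which absorbs the additive term. ∎

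For $k$-median and $k$-means, a constant $\rho$ is available in time $\tilde O(nk)$ [17].

**Remark.** Mixing every distribution with weight $\varepsilon/(1+\varepsilon)$ of one common center $c_0$ makes the output exactly fair. This adds at most $\varepsilon\sum_jd(j,c_0)^p$ to $\mathcal L_p^p$.

The rest of this section proves Theorem 4. The proofs of Lemmas 6, 8 and 9 are in Appendix A.

### 3.1 Reduction to a Single Center

Put $\omega(s)=f(1+s)$. Let $\kappa_e$ be the largest $s\in\{1,\frac12,\frac14,\dots\}$ with $\omega(s)\le\mathcal F_e$.

**Lemma 6.** We have $\omega(2s)\lesssim\omega(s)$ for $s\le10$. Moreover, for $r,s\in[\frac18,2]$:

1. $\varphi(ar,bs)\lesssim\varphi(a,b)+b\,\omega(|r-s|)$ for $a,b\ge0$.
2. $b\,\omega(|r-s|)\lesssim\varphi(a,b)+\varphi(ar,bs)$ for $a,b>0$.
3. $|a-b|\lesssim\kappa_e\,(1+\varphi(a,b)/\mathcal F_e)$ for $a,b\in[0,1]$.

A *column* is a vector $x\in[0,1]^V$, listing the probabilities of a single center. Put $\varphi_e(x)=\varphi(x_u,x_v)/\mathcal F_e$, and call $x$ *admissible* if $\varphi_e(x)\le3$ for all $e$. We track $N=O(m)$ *rows* $\ell_i$ with targets $\tau_i$:

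| Row $\ell_i(x)$ | Target $\tau_i$ | Purpose |
|---|---|---|
| $\varphi_e(x)$ | $1$ | fairness |
| $\pm x_j$ | $\pm1$ | total probability near one |
| $\pm(x_u-x_v)/\kappa_e$ | $0$ | normalizing must preserve fairness |

Let $x^\star_1,\dots,x^\star_k$ be the columns of an optimal solution. They satisfy $\sum_c\ell_i(x^\star_c)\le\tau_i$ and $\varphi_e(x_c^\star)\le1$. There is also a constant $C_1$ such that
$$|\ell_i(x)|\le C_1\ \text{ for admissible }x,\qquad\sum_c|\ell_i(x^\star_c)|\le C_1.\tag{1}$$
Only the third kind of row needs an argument. The first bound is Lemma 6(3). For the second, let $a$ and $b$ be the total probabilities that $u$ and $v$ give to the centers with $x^\star_{uc}>x^\star_{vc}$. Then $\sum_c|x^\star_{uc}-x^\star_{vc}|=2(a-b)$, and $\varphi(a,b)\le\mathcal F_e$ by subadditivity. So Lemma 6(3) applies again.

The problem ONE-CENTER takes a probability vector $\pi$ on the rows, a number $\gamma\in[0,1]$, a polynomially bounded vector $a\ge0$ and an accuracy $\xi$. Define
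$$L_0(x)=\sum_i\pi_i\big(\ell_i(x)+\gamma|\ell_i(x)|\big),\qquad L(x)=L_0(x)+\langle a,x\rangle.$$
We must return an admissible $x$ such that $L(x)\le L(z)+\xi$ for every column $z$ with $\max_e\varphi_e(z)\le1$.

> **Algorithm 1** (given a guess $Z$ and a small $\delta>0$)
> 1. Set $\eta=\delta^2$, $T=k\lceil\eta^{-2}\ln N\rceil$, and $W_i=1$ for every row.
> 2. For $t=1,\dots,T$:
>    - Draw $c_t\in[k]$ uniformly at random.
>    - Let $x^t$ solve ONE-CENTER with $\pi\propto W$, $\gamma=2C_1\eta$, $a_j=\delta a_{jc_t}/Z$ and $\xi=\eta/k$.
>    - Multiply each $W_i$ by $\exp\big(\eta(\ell_i(x^t)-\tau_i/k)\big)$.
> 3. Put $\bar x_c=\frac kT\sum_{t:c_t=c}x^t$ and $S_j=\sum_c\bar x_{jc}$. Return $\mu_{jc}=\bar x_{jc}/S_j$.

**Lemma 7.** Suppose $Z\ge\mathrm{OPT}$. With probability at least $\delta/2$, the output is $(1+O(\delta))$-fair and costs at most $\mathrm{OPT}+O(\delta)Z$.

*Proof.* Let $\Phi_t=\eta^{-1}\ln\sum_iW_i$ after step $t$. Use $e^y\le1+y+y^2$ for $|y|\le1$, together with $\ell_i(x^t)^2\le C_1|\ell_i(x^t)|$. This gives
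$$\Phi_t-\Phi_{t-1}+\langle a,x^t\rangle\le L(x^t)-\frac{\langle\pi,\tau\rangle}k+\frac{2\eta}k\le L(x^\star_{c_t})-\frac{\langle\pi,\tau\rangle}k+\frac{3\eta}k.$$
The center $c_t$ is independent of $\pi$. So by (1), the right side has expectation at most $(\delta\,\mathrm{OPT}/Z+O(\eta))/k$.

Let $\nu=\max_i\big(\frac kT\sum_t\ell_i(x^t)-\tau_i\big)$. It is nonnegative, because some rows occur with both signs. We have $\frac kT\Phi_T\ge\nu$ and $\frac kT\Phi_0\le\eta$. Summing over $t$ therefore gives
$$\mathbb E\Big[\nu+\frac\delta Z\,\mathrm{cost}(\bar x)\Big]\le\frac\delta Z\,\mathrm{OPT}+O(\delta^2).$$
By Markov's inequality, with probability at least $\delta/2$ the quantity in brackets is at most $1+\delta$ times this bound. In that case $\nu=O(\delta)$ and $\mathrm{cost}(\bar x)\le\mathrm{OPT}+O(\delta)Z$. The definition of $\nu$ and subadditivity give
$$|S_j-1|\le\nu,\qquad|S_u-S_v|\le\nu\kappa_e,\qquad\sum_c\varphi(\bar x_{uc},\bar x_{vc})\le(1+\nu)\mathcal F_e.$$
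In particular, normalizing multiplies the cost by $1+O(\delta)$.

For fairness, write $S_v/S_u=(1-4\nu)+4\nu r$ with $|r-1|\le\kappa_e/2$. Convexity and Lemma 6(1) give
$$\varphi\Big(a\frac{S_v}{S_u},b\Big)\le\varphi(a,b)+4\nu\,\varphi(ar,b)\le(1+O(\nu))\,\varphi(a,b)+O(\nu)\,b\,\mathcal F_e.$$
Take $(a,b)=(\bar x_{uc},\bar x_{vc})$, sum over $c$, and divide by $S_v$. This shows $D_f(\mu_u\|\mu_v)\le(1+O(\delta))\mathcal F_e$. ∎

### 3.2 Solving the Single-Center Problem

We enforce admissibility with a penalty. Let $q$ be $\ln(m/\xi)$ plus a large constant, and put
$$P(x)=\sum_e e^{q(\varphi_e(x)-2)},\qquad H(x)=C_2+L_0(x)+P(x).$$
Lemma 6(3) gives $|L_0(x)|\lesssim1+\max_e\varphi_e(x)$. So we can choose the constant $C_2$ to ensure $H\ge P/2\ge0$. Consequently, a column with $H(x)=O(1)$ is admissible.

A function $G$ is *submodular* if $G(x\wedge y)+G(x\vee y)\le G(x)+G(y)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

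**Lemma 8.** $H$ is convex and submodular on $(0,1]^V$.

**Lemma 9.** Let $G=H+\langle a',\cdot\rangle$ with $a'\ge0$, and let $x\in(0,1]^V$ satisfy $G(x)=O(1)$. Then $G$ can be minimized over the box $[x/4,\,x]$, to additive error $\xi'$, in time $m\cdot\mathrm{poly}(q,1/\xi',\log n)$.

The algorithm starts at the all-ones column and only moves down. It turns the costs on gradually, so that Lemma 9 applies in every round.

> **Algorithm 2** (ONE-CENTER)
> 1. Set $t_0=\lceil\log_2(1+\|a\|_1)\rceil$ and $R=t_0+\lceil\log_2(1/\xi)\rceil$.
> 2. Put $G_t=H+\min\{1,2^{t-t_0}\}\langle a,\cdot\rangle$ and $y^0=\mathbf 1$.
> 3. For $t=1,\dots,R$, let $y^t$ minimize $G_t$ over $[y^{t-1}/4,\,y^{t-1}]$, to error $\xi/R$.
> 4. Return $y^R$.

**Lemma 10.** Algorithm 2 solves ONE-CENTER with accuracy $O(\xi)$, in time $m\cdot\mathrm{poly}(1/\xi,\log n)$.

*Proof.* Write $G=G_R=C_2+L+P$. Let $z$ minimize $L$ among the columns with $\max_e\varphi_e\le1$. Then $L(z)\le L(0)=0$ and $P(z)\le\xi$. Moving $z$ slightly toward $\mathbf 1$ gives a positive column $z^0$ with $G(z^0)\le C_2+L(z)+2\xi$. Put $\Gamma=G(z^0)+\xi=O(1)$.

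*A near-optimal column always lies below the iterate.* Define $z^t=z^{t-1}\wedge y^t$. Since $z^{t-1}\le y^{t-1}$, the column $z^{t-1}\vee y^t$ lies in the box of round $t$. Submodularity and the choice of $y^t$ give
$$G_t(z^t)-G_t(z^{t-1})\le G_t(y^t)-G_t(z^{t-1}\vee y^t)\le\xi/R.$$
The function $G-G_t$ is nondecreasing and $z^t\le z^{t-1}$. Hence $G(z^t)\le G(z^{t-1})+\xi/R$, and so $G(z^t)\le\Gamma$ throughout.

*The iterates approach its value.* The column $\frac14y^{t-1}+\frac34z^{t-1}$ also lies in the box of round $t$. By convexity,
$$G_t(y^t)\le\tfrac14G_t(y^{t-1})+\tfrac34\Gamma+\xi/R.\tag{2}$$
We have $G_0(\mathbf 1)=O(1)$, and $G_t\le2G_{t-1}$ because $H\ge0$. So (2) shows by induction that $G_t(y^{t-1})=O(1)$, uniformly in $t$. Thus Lemma 9 applies in every round, and every iterate is admissible.

From round $t_0$ on we have $G_t=G$, and (2) divides the excess over $\Gamma$ by four, up to the error $\xi/R$. Hence $G(y^R)\le\Gamma+O(\xi)$, which gives $L(y^R)\le L(z)+O(\xi)$. ∎

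**Proof of Theorem 4.** Let $\delta$ be a small constant times $\varepsilon$. Try $O(\log n)$ powers of two for $Z$. One of them lies between $\max\{\mathrm{OPT},n^{-\beta}\}$ and twice that value. For each guess, run Algorithm 1 $O(\delta^{-1}\log n)$ times. Return the cheapest output that is $(1+\varepsilon)$-fair, which can be checked in time $O(mk)$.

Lemma 7 gives correctness. There are $\tilde O(k\varepsilon^{-5})$ calls to ONE-CENTER, so Lemma 10 gives the general running time.

For total variation we replace Algorithm 2 by a single flow computation. Add a ground vertex with $x_0=0$. Then $L$ is a sum of $O(m)$ convex piecewise linear functions of differences $x_u-x_v$, each with $O(1)$ pieces. The constraints $0\le x_j\le1$ and $\varphi_e\le1$ are bounds on differences. Such a problem is the dual of a minimum-cost flow problem with $O(m)$ arcs [1]. Round the slopes, and round the bounds outward, to multiples of $n^{-O(1)}$. This changes $L$ by at most $\xi/2$ and keeps the solution admissible. Fact B now solves each call in time $m^{1+o(1)}$. ∎

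## 4 Individual Fairness and Group Fairness

The combined problem of [2] adds protected groups $V_1,\dots,V_g\subseteq V$ and requires
$$\beta_r\sum_{j\in V}\mu_{jc}\le\sum_{j\in V_r}\mu_{jc}\le\alpha_r\sum_{j\in V}\mu_{jc}\qquad\text{for all }r,c.$$
It imposes individual fairness only inside groups, which is a particular choice of $E$.

**Theorem 11.** Theorem 4 and Corollary 5 hold for feasible instances of the combined problem, with $m$ increased by $\sum_r|V_r|$. Each group constraint is violated by at most $\varepsilon n$.

*Proof.* Divide each group constraint by $n$ and write it as $\langle b,x_c\rangle\le0$ with $\|b\|_1\le1$. Add a row with target zero, equal to $\langle b,x\rangle$ when $c_t=c$ and to zero otherwise. These rows are linear and satisfy (1), so Lemmas 7–10 hold unchanged. Each new row is violated by at most $\nu$, and normalizing changes it by $O(\nu)$. Merging centers preserves the group constraints, so the proof of Corollary 5 applies as well. ∎

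## 5 Hardness of Exact Fairness

By *linear programming* we mean the following task. We are given a system $Ay\le b$ with at most $s$ variables, rows and nonzero entries. The entries are integers of magnitude $s^{O(1)}$, and the system has a solution with $\|y\|_\infty\le1$. We must find $y$ with $\|y\|_\infty\le1$ and $Ay\le b+s^{-C}\mathbf 1$, for any prescribed constant $C$. No $s^{1+o(1)}$-time algorithm is known for this task.

**Theorem 12.** Linear programming reduces in time $\tilde O(s)$ to each of the following problems, with total variation, $k=3$ and $m=O(s\log s)$:

1. Finding a fair clustering within any fixed polynomial factor of the optimum, for $p=1$ and points with polynomially bounded weights.
2. Finding a fair solution of FAIR-ASSGN within additive error $n^{-O(1)}$, for unweighted points.

Theorem 4 allows weights. So the slack $1+\varepsilon$ is what separates almost-linear time from general linear programming. Three centers are needed here, because with two centers FAIR-ASSGN for total variation is itself the dual of a flow problem. The proof is in Appendix B.

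## 6 Conclusion

Individually fair assignments can be computed in time near-linear in the number of similar pairs, for every regular $f$-divergence, if each constraint may be relaxed by a factor $1+\varepsilon$. The results are asymptotic. We have not optimized the exponents or implemented the algorithms. We leave open whether the dependence on $k$ can be made linear for all regular $f$, and whether exact fairness admits a near-linear-time constant approximation for unweighted points.

## References

1. R. Ahuja, D. Hochbaum, J. Orlin. Solving the convex cost integer dual network flow problem. *Management Science*, 2003.
2. N. Anderson, S. Bera, S. Das, Y. Liu. Distributional individual fairness in clustering. arXiv:2006.12589.
3. A. Backurs, P. Indyk, K. Onak, B. Schieber, A. Vakilian, T. Wagner. Scalable fair clustering. ICML 2019.
4. S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS 2019.
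5. I. Bercea et al. On the cost of essentially fair clusterings. APPROX 2019.
6. A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS 2022.
7. B. Brubach, D. Chakrabarti, J. Dickerson, A. Srinivasan, L. Tsepenekas. Fairness, semi-supervised learning, and more. AAAI 2021.
8. L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
9. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NIPS 2017.
10. N. Devanur, K. Jain, B. Sivan, C. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. EC 2011.
11. M. Ding, R. Kyng, P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. ICALP 2022.
12. C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS 2012.
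13. M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.
14. M. Grigoriadis, L. Khachiyan. Fast approximation schemes for convex programs with many blocks and coupling constraints. *SIAM J. Optimization*, 1994.
15. A. Itai. Two-commodity flow. *J. ACM*, 1978.
16. V. Kolmogorov, A. Shioura. New algorithms for convex cost tension problem with application to computer vision. *Discrete Optimization*, 2009.
17. R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 2004.
18. F. Petersen, D. Mukherjee, Y. Sun, M. Yurochkin. Post-processing for individual fairness. NeurIPS 2021.
19. S. Plotkin, D. Shmoys, É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 1995.
20. V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, J. Li. Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates. STOC 2022.
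21. D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

## Appendix A. Missing Details from Section 3

### A.1 Proof of Lemma 6

Let $g(\theta)=f(e^\theta)$, which increases with $|\theta|$ on each side of zero. Regularity compares $g(\theta)$ with $g(-\theta)$ and $g(2\theta)$ when $|\theta|\le\frac12$. For larger $|\theta|$ it compares $g(\theta)$ with every value at distance at most one. On any fixed bounded range it follows that $g(\theta)\asymp\omega(|\theta|)$ and $\omega(2s)\lesssim\omega(s)$.

Let $a,b>0$. The boundary cases follow by taking limits. Put $\theta=\ln(a/b)$ and $\sigma=\ln(r/s)$. Then $|\sigma|<3$, $|\sigma|\asymp|r-s|$ and $\varphi(ar,bs)\asymp b\,g(\theta+\sigma)$.

**(1)** If $|\theta|\ge2|\sigma|$, apply regularity in three steps of size $\sigma/3$ to get $g(\theta+\sigma)\lesssim g(\theta)$. Otherwise $|\theta+\sigma|\le3|\sigma|$, and so $g(\theta+\sigma)\lesssim\omega(|\sigma|)$.

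**(2)** One of $|\theta|$ and $|\theta+\sigma|$ is at least $|\sigma|/2$. Hence $g(\theta)+g(\theta+\sigma)\gtrsim\omega(|\sigma|)$.

**(3)** Since $b\le1$ and $f(1)=0$, convexity gives $\varphi(a,b)\ge f(1+a-b)\gtrsim\omega(|a-b|)$. We may assume $\kappa_e<1$ and $|a-b|\ge2\kappa_e$. Then $\omega(2\kappa_e)>\mathcal F_e$, and convexity gives $\omega(|a-b|)\ge\mathcal F_e|a-b|/(2\kappa_e)$. ∎

### A.2 Proof of Lemma 8

Linear terms and the terms $|x_u-x_v|$ are convex and submodular. Every other term has the form $\Psi(\varphi(x_u,x_v))$ with $\Psi$ convex and nondecreasing, so it is convex.

For submodularity, consider two incomparable points $X=(a,b)$ and $Y=(a',b')$, with $a>a'$ and $b<b'$. Their join is $J=(a,b')$ and their meet is $M=(a',b)$. The coordinate ratios of $J$ and $M$ lie between those of $X$ and $Y$, so both points lie in the cone spanned by $X$ and $Y$. Since $J+M=X+Y$, we can write $J=\alpha X+\beta Y$ and $M=(1-\alpha)X+(1-\beta)Y$ with $\alpha,\beta\in[0,1]$. Subadditivity and homogeneity give
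$$\varphi(J)+\varphi(M)\le\varphi(X)+\varphi(Y).$$

The function $\varphi$ is convex, nonnegative and zero on the diagonal. So it does not increase when one coordinate moves toward the other. Thus $\varphi(J)\le\varphi(X)$ if $a\ge b'$, and $\varphi(J)\le\varphi(Y)$ otherwise. Likewise $\varphi(M)\le\varphi(X)$ if $a'\ge b$, and $\varphi(M)\le\varphi(Y)$ otherwise.

Passing from $(X,Y)$ to $(J,M)$ therefore increases neither the sum nor the maximum of the two values of $\varphi$. For convex nondecreasing $\Psi$, it cannot increase the sum of the two values of $\Psi\circ\varphi$. ∎

### A.3 Proof of Lemma 9

Write the points of the box as $x\circ r=(x_jr_j)_j$, with $r\in[\frac14,1]^V$.

**Step 1: locating the minimizer.** Let $x\circ r^\star$ be a minimizer. Both $x$ and $x\circ r^\star$ have value $O(1)$, so both are admissible. Lemma 6(2) gives $x_v\,\omega(|r^\star_u-r^\star_v|)\le C_3\mathcal F_e$ for a constant $C_3$.

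Let $\lambda_e$ be the smallest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $x_v\,\omega(\lambda)\ge C_3\mathcal F_e$, or $1$ if there is none. Then $r^\star$ lies in
$$K=\{r\in[\tfrac14,1]^V:\ |r_u-r_v|\le\lambda_e\text{ for all }e\}.$$
The doubling property of $\omega$ gives $x_v\,\omega(2\lambda_e)\lesssim\mathcal F_e$. Also $\lambda_e\ge n^{-O(1)}$, because $\omega(\lambda)\le\lambda\,\omega(1)$.

**Step 2: the terms are well conditioned on $K$.** Fix $e$, and consider the region where $r_u,r_v\in[\frac18,2]$ and $|r_u-r_v|\le2\lambda_e$. There, Lemma 6(1) gives $\varphi_e(x\circ r)=O(1)$. Lemma 6(3), applied after halving both arguments, then gives $|x_ur_u-x_vr_v|/\kappa_e=O(1)$.

Use the coordinates $\big(r_v,\,(r_u-r_v)/\lambda_e\big)$. The region contains the $\frac1{16}$-neighborhood of the polygon $K_e$ given by $r_u,r_v\in[\frac14,1]$ and $|r_u-r_v|\le\lambda_e$. A convex function that is bounded on this neighborhood has subgradients of size $O(1)$ on $K_e$. So in these coordinates, all the rows of $e$ have subgradients of size $O(1)$.

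**Step 3: smoothing.** Let $\zeta$ be a small constant times $\xi'/q$. For each of the functions $\varphi_e(x\circ r)$ and $|x_ur_u-x_vr_v|/\kappa_e$, take the supporting planes $h_1,\dots,h_D$ at a $\zeta$-net of $K_e$, where $D=O(\zeta^{-2})$. Replace the function by
$$\zeta'\ln\sum_ie^{h_i/\zeta'},\qquad\zeta'=\zeta/\ln D.$$
The replacement is convex and within $O(\zeta)$ of the original. Its gradient is $O(1)$ and its Hessian is $O(1/\zeta')$.

Let $\tilde G$ be the resulting objective. The penalty changes by a factor $e^{\pm O(q\zeta)}$. The other terms total $O(1)$ on $K$, since $\langle a',x\rangle\le G(x)$, and they change by $O(\zeta)$. So $|\tilde G-G|=O(\xi')$ wherever either function is $O(1)$. It suffices to minimize $\tilde G$ over $K$.

**Step 4: Frank–Wolfe steps [13].** Start at $r=\mathbf 1$. Suppose $\tilde G(r)=O(1)$, so that the smoothed penalty at $r$ is $O(1)$. Then the linear function $\langle\nabla\tilde G(r),\cdot\rangle$ varies by $O(q)$ over $K$.

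The set $K-\frac58\mathbf 1$ is the set of feasible potentials of an undirected graph. That graph has the edges $e$ with lengths $\lambda_e$, and a ground vertex of potential zero joined to every vertex by an edge of length $\frac38$. By Fact A, with $\gamma$ of order $\xi'/q$, we can find $s\in K$ that minimizes the linear function to additive error $\xi'$.

Along $r+\theta(s-r)$ with $0\le\theta\le1/q$, each penalty term changes by a bounded factor. The second derivative of $\tilde G$ in $\theta$ is therefore at most some $B=\mathrm{poly}(q/\xi')$, and we take $B\ge q$. Move with $\theta=\xi'/B$. By convexity, the optimality gap $\Delta$ becomes at most
$$(1-\theta)\Delta+\theta\xi'+\tfrac12B\theta^2\le(1-\theta)\Delta+2\theta\xi'.$$
So $\tilde G$ stays $O(1)$, and after $O(\theta^{-1}\log(1/\xi'))$ steps the gap is at most $3\xi'$. Each step takes time $m\cdot\mathrm{poly}(q,1/\xi',\log n)$. Rescaling $\xi'$ by a constant finishes the proof. ∎

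## Appendix B. Missing Details from Section 5

We prove Theorem 12.

**Clauses.** A *literal* is $\pm y$ for a variable $y\in[-1,1]$. A *clause* is an inequality $l_1+l_2+l_3+\beta\ge0$ on three literals, possibly repeated, with $|\beta|\le3$.

Scale the original variables down by a large polynomial. Compute each row of $Ay$ by additions, using repeated doubling for the coefficients. An addition $y=l_1+l_2$ is two clauses, and a bound on a single variable is one clause. This gives $O(s\log s)$ clauses that can be satisfied together. A solution that violates each clause by at most $\gamma$ yields a solution of the original system with error $\gamma s^{O(1)}$.

**Geometry.** On three outcomes, $D_{\mathrm{TV}}(\mu,\mu')=\max_c|\mu_c-\mu'_c|$. Let $o=(\frac13,\frac13,\frac13)$ and $v_c=e_c-o$, and let $\delta$ be a small constant. The *sources* are the points $o+\delta w$, where $w$ is an integer vector with zero sum. Join each source $Q$ to the *sink* $Q+\delta v_c$ by an edge of *type* $c$. The result is the honeycomb lattice.

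Fix two adjacent hexagons near $o$. Their union has one source $Q^\star$ and one sink $T^\star$ of degree three. In this subgraph, every directed edge can be reached from every other by a non-backtracking walk of bounded length.

There are three anchor individuals $t_1,t_2,t_3$. Assume for now that $\mu_{t_c}=e_c$. Every other individual $u$ has a *home* $Q(u)$ in the lattice. Write $\mu_u=Q(u)+\tau\psi(u)$, where $\tau=\delta/120$ and $\sum_c\psi_c(u)=0$. We use two kinds of fairness constraint.

- A *bound* gives the pair $(u,t_c)$ the threshold $1-Q_c(u)-\tau l$. It says exactly that $\psi_c(u)\ge l$.
- A *link* of type $c$ and offset $\beta'$ joins $u$ to an individual $u'$ with home $Q(u)+\delta v_c$. Its threshold is $2\delta/3+\tau\beta'$. It implies $\psi_c(u')\le\psi_c(u)+\beta'$. The converse holds when the entries of $\psi$ are at most $10$ in magnitude, because coordinate $c$ then determines the distance.

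**Gadgets.**

- A *pin* sits at a source and has all three bounds equal to $0$, so $\psi=0$.
- A *switch* on the types $c,c'$ sits at a source. It has bound $-1$ on these types and bound $0$ on the third. It forces $\psi_c+\psi_{c'}\le0$, and it allows $(\psi_c,\psi_{c'})=(y,-y)$ for every $y\in[-1,1]$.
- A *checker* sits at a sink. It has links of types $1,2,3$ from individuals $u_1,u_2,u_3$, each with offset $\beta/3$. It forces $\sum_c\psi_c(u_c)+\beta\ge0$. When this inequality holds, the values $\psi_c=\psi_c(u_c)-\frac13\sum_{c'}\psi_{c'}(u_{c'})$ satisfy all three links.

**Wiring.** Each variable $y$ is a switch on types $1,2$ at $Q^\star$. We read $y=\psi_1$, so $\psi_2\le-y$. Each clause is a checker at $T^\star$.

To deliver a literal to position $c$ of a clause, follow a non-backtracking walk. The walk leaves $Q^\star$ by type $1$ for $y$, or by type $2$ for $-y$, and it enters $T^\star$ by type $c$. At each interior source, put a new switch on the two types that the walk uses there. At each interior sink, put a new checker with $\beta=0$, linked to its two neighbors on the walk and to a pin.

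Suppose the walk leaves $u$ by type $c_1$, reaches the next switch $u'$ by type $c_2$, and leaves $u'$ by type $c_3$. Then
$$\psi_{c_3}(u')\le-\psi_{c_2}(u')\le\psi_{c_1}(u),$$
and equality is attainable. So the delivered value is at most the literal, and it can equal the literal. Every fair solution therefore satisfies the clauses, and every solution of the clauses extends to a fair solution. The instance has size $O(s\log s)$.

**Costs.** Take four locations at pairwise distance one. Put the anchors on three of them and everyone else on the fourth.

For part 1, give each anchor weight $W$ and every other individual weight one. The optimum is at most $n$. Let $W$ be a large polynomial. Then an $n^C$-approximate solution must use the three anchors as centers, and it has $\mu_{t_c}(c)\ge1-\gamma$ with $\gamma=n^{C+1}/W$.

For part 2, fix the anchors as centers. The cost is $n-3+\sum_c(1-\mu_{t_c}(c))$, so additive error $\gamma$ gives the same conclusion.

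In both cases every bound holds up to $\gamma/\tau$. The walks have bounded length, so every clause holds up to $O(\gamma)$. Taking $\gamma$ to be a small inverse polynomial completes the reduction. ∎
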